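# Deterministic Stable Low-Rank Metric Learning: Lower Bounds and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the stability analysis of multitask metric learning (mtML) can be extended to low-rank metrics. We consider deterministic $\beta$-uniformly stable algorithms that map $N$ examples from a ball of unit diameter in $\mathbb R^d$ to a metric of rank at most $k$. We study their worst-case excess risk, for convex 1-Lipschitz pair losses, over metrics $M\preceq I$ of rank at most $r\le k$. We first show that if $k<d$ and $N^{-1}\ll\beta\ll N^{-1/2}$, the optimal excess risk converges to exactly $r/(2(k+1))$. For fixed $d$, we then determine the whole tradeoff up to constant factors. The optimal excess risk has order $N^{-1/2}+\min\{1,\psi\}$, where $\psi=1/(\beta\sqrt N)$ for $k<\min\{2r,d\}$, $\psi=1/(\beta^2N)$ for $2r\le k<d$, and $\psi=1/(\beta N)$ for $k=d$. The limit is attained by a convex program, and the two low-rank rates by a tree-based algorithm that is not computationally efficient.

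## 1 Introduction

Metric learning fits a squared distance $d_M^2(x,x')=(x-x')^\top M(x-x')$, with $M$ positive semidefinite, to labeled data. Two properties of the learned matrix are commonly sought. *Stability* under the replacement of one example yields generalization bounds [4, 14]. *Low rank* yields a compact representation of the data.

Wang et al. [18] pursue both for multitask metric learning (mtML). They prove that a Frobenius-regularized formulation has a stability coefficient between $\mathcal O(\frac1n)$ and $\mathcal O(\frac1{Tn})$, for $T$ tasks with $n$ examples each. They then design a trace-regularized algorithm and a fixed-rank variant, neither of which is covered by their theory. We ask whether any algorithm can have both properties and still be accurate. Throughout, algorithms are deterministic, data are bounded, and losses are convex Lipschitz functions of $d_M^2$.

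Our first contribution is a pair of lower bounds that hold for the contrastive hinge loss. Let $N$ be the sample size. The generalization bound of [18] tends to zero only if $\beta=o(N^{-1/2})$. In that range, every algorithm of rank $k<d$ has worst-case excess risk $\Omega(r/k)$ over metrics of rank $r\le k$, however large $N$ is. If also $k<2r$, then an algorithm with the optimal rate $N^{-1/2}$ cannot even have $\beta\to0$.

Our second contribution shows that the first bound is sharp. Combining the Frobenius and trace penalties of [18] preserves stability and bounds the rank of every matrix. Its single-task version attains the optimal limiting excess risk over our class of losses, including the constant.

Our third contribution is an algorithm that matches the lower bounds for larger $\beta$ when $d$ is fixed. The resulting tradeoff has three regimes. Doubling the rank from $r$ to $2r$ squares the cost of stability, and further increases change only constant factors until the rank reaches $d$.

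## 2 Low-Rank Multitask Metric Learning

An example is $z=(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le\frac12$, and $y$ lies in a finite label set containing $0$ and $1$. For a pair loss $\ell$, let $\mathcal L_{\mathcal D}(M)=\mathbb E_{z,z'\sim\mathcal D}\,\ell(M,z,z')$. Let $\mathcal L_{\mathcal S}(M)$ be the average loss over all ordered pairs of distinct indices of a sample $\mathcal S$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm.

Given samples $\mathcal S_t\sim\mathcal D_t^n$ with $n\ge2$, the formulation of [17, 18] outputs $M_t=H_0+H_t$, where the matrices solve

$$\min_{H_0,\dots,H_T\succeq0}\ \frac1T\sum_{t=1}^T\Big(\mathcal L_{\mathcal S_t}(H_0+H_t)+\mathcal R(H_0,H_t)\Big).\tag{1}$$

Our lower bounds do not assume this form. An *algorithm of rank $k$* is any deterministic measurable map from a sample $\mathcal S$ of $N\ge2$ i.i.d. examples to a matrix $M_{\mathcal S}\succeq0$ of rank at most $k$. Its norm is unrestricted, and it may depend on the order of the examples.

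Each output $M_t$ of a multitask method gives such an algorithm in two ways. If stability is required with respect to all examples, take identical tasks, so that $N=Tn$. If it is required only with respect to the examples of task $t$, let the other tasks be point masses, so that $N=n$.

## 3 Theory

We begin with the definitions. All proofs are in the supplementary materials.

**Definition 1 (Admissible loss).** *A loss is admissible if $\ell(M,z,z')=\varphi_{y,y'}(d_M^2(x,x'))$, where every $\varphi_{y,y'}:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.*

Our main example is the *contrastive hinge loss*. It equals $d_M^2(x,x')$ if $y=y'$ and $(\frac18-d_M^2(x,x'))_+$ otherwise.

**Definition 2 (Uniform stability [4, 14]).** *An algorithm is $\beta$-stable, with $\beta>0$, if $|\ell(M_{\mathcal S},z,z')-\ell(M_{\mathcal S'},z,z')|\le\beta$ for all examples $z,z'$ and all samples $\mathcal S,\mathcal S'$ that differ in one position.*

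**Definition 3 (Optimal excess risk).** *Let $1\le r\le k\le d$ and $\mathcal C_r=\{M:0\preceq M\preceq I,\ \operatorname{rank}M\le r\}$. The excess risk of an algorithm is*

$$\Delta_{\mathcal D}=\mathbb E\,\mathcal L_{\mathcal D}(M_{\mathcal S})-\min_{M\in\mathcal C_r}\mathcal L_{\mathcal D}(M).$$

*We set $\mathcal E_N(\beta,k)=\sup_\ell\inf\sup_{\mathcal D}\Delta_{\mathcal D}$, where $\ell$ ranges over admissible losses and the infimum is over $\beta$-stable algorithms of rank $k$.*

The first theorem applies as soon as the output is rank deficient.

**Theorem 1.** *Let $r\le k<K\le d$. For the contrastive hinge loss, every $\beta$-stable algorithm of rank $k$ satisfies*

$$\sup_{\mathcal D}\Delta_{\mathcal D}\ \ge\ \frac r{64K}\min\left\{1,\ \frac{r^2(K-k)}{4K^3\beta^2N}\right\}.$$

**Remark 1.** The generalization bound in Lemma 1 of [18] contains a term of order $\beta\sqrt N$. If this term tends to zero, Theorem 1 with $K=k+1$ eventually forces a worst-case excess risk of at least $r/(64(k+1))$. The reason is that such an algorithm is nearly constant on samples from one distribution. A fixed-point argument then gives a distribution lying almost in the null space of the metric learned from it.

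A stronger obstruction appears when the rank is too small to interpolate between two competing metrics.

**Theorem 2.** *Let $r\le k<\min\{2r,d\}$. For the contrastive hinge loss, every $\beta$-stable algorithm of rank $k$ satisfies*

$$\sup_{\mathcal D}\Delta_{\mathcal D}\ \ge\ c_k\min\left\{1,\ \frac1{\beta\sqrt N}\right\},$$

*where $c_k>0$ depends only on $k$.*

Together with the algorithms of Section 4, these bounds give our main result.

**Theorem 3.** *For all $N\ge2$, $\beta>0$ and $1\le r\le k\le d$, up to factors depending only on $d$,*

$$\mathcal E_N(\beta,k)\asymp\frac1{\sqrt N}+\min\{1,\psi\},\qquad
\psi=\begin{cases}1/(\beta\sqrt N),& k<\min\{2r,d\},\\ 1/(\beta^2N),&2r\le k<d,\\ 1/(\beta N),&k=d.\end{cases}$$

*The same rates hold for the contrastive hinge loss alone.*

**Remark 2.** For fixed $d$, Theorem 3 has the following consequences.

| Output rank | $\mathcal E_N\to0$ iff | $\mathcal E_N=\mathcal O(N^{-1/2})$ iff | Order of $\inf_\beta(\beta+\mathcal E_N)$ |
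|---|---|---|---|
| $k<\min\{2r,d\}$ | $\beta\sqrt N\to\infty$ | $\beta=\Omega(1)$ | $N^{-1/4}$ |
| $2r\le k<d$ | $\beta\sqrt N\to\infty$ | $\beta=\Omega(N^{-1/4})$ | $N^{-1/3}$ |
| $k=d$ | $\beta N\to\infty$ | $\beta=\Omega(N^{-1/2})$ | $N^{-1/2}$ |

Sharper generalization bounds [5, 12, 16] replace $\beta\sqrt N$ by $\beta$, up to logarithms. The last column shows that even then, a low-rank algorithm cannot have both its stability term and its excess risk of order $N^{-1/2}$.

For small $\beta$, the limiting excess risk can be computed exactly and does not depend on $d$.

**Corollary 1.** *Fix $r\le k$, and let $d>k$, possibly depending on $N$. If $N\beta_N\to\infty$ and $\sqrt N\beta_N\to0$, then*

$$\lim_{N\to\infty}\mathcal E_N(\beta_N,k)=\frac r{2(k+1)}.$$

## 4 Stable Low-Rank Algorithms

We first consider problem (1) with the matrix elastic net penalty

$$\mathcal R(H_0,H_t)=\lambda_0\|H_0\|_{\mathsf F}^2+\lambda\|H_t\|_{\mathsf F}^2+\mu\operatorname{tr}(H_0+H_t),\tag{2}$$

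where $\lambda_0,\lambda>0$ and $\mu\ge0$. We allow $\lambda=\infty$, which means that all task-specific matrices are zero.

**Theorem 4.** *For an admissible loss, the solution of (1)–(2) has the following properties.*

*(a) If $\mu>0$, then $\operatorname{rank}H_t<\frac n{2(n-1)\mu}$ for every $t=0,\dots,T$.*

*(b) Each $M_t$ is $\beta$-stable with respect to $\mathcal S_t$, with $\beta=\frac2{\lambda_0Tn}+\frac2{\lambda n}$.*

*(c) For all fixed $H_0',\dots,H_T'\succeq0$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal L_{\mathcal D_t}(M_t)\le\frac1T\sum_{t=1}^T\Big(\mathcal L_{\mathcal D_t}(H_0'+H_t')+\mathcal R(H_0',H_t')\Big)+2\beta.$$

In particular, take $T=1$, $n=N$, $\lambda=\infty$ and $\lambda_0=2/(\beta N)$. This gives a $\beta$-stable algorithm with

$$\Delta_{\mathcal D}\le\mu r+\frac{2r}{\beta N}+2\beta.\tag{3}$$

### 4.1 Learning with Rank $r$ or $2r$

To remove the bias $\mu r$, we search $\mathcal C_r$ by repeated bisection. Each comparison between two halves is softened to make it stable. A near tie then keeps both halves, which increases the rank. We make near ties rare by adding noise extracted from the sample. When too many branches survive, we contract them continuously toward their ancestors.

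The algorithm has parameters $m\in\{1,2\}$ and $b\in[N^{-1/2},1]$. Let $\mathcal U=\{U\in\mathbb R^{d\times r}:\|U\|\le1\}$, so that $\mathcal C_r=\{UU^\top:U\in\mathcal U\}$. Put $q=2^{-1/(3dr)}$, and let $L$ be the least positive integer with $q^{3L}\le b$. For $1\le j\le L$, set

$$\delta_j=\frac{q^{2j}}{bN},\qquad n_j=\left\lfloor\frac{(1-q^2)q^{2j}N}{8d}\right\rfloor.$$

We build a complete binary tree of depth $L$ by halving the box $[-1,1]^{d\times r}$ along its coordinates in cyclic order. All boxes are closed. If one half misses $\mathcal U$, both children receive the other half. A node $\nu$ has level $|\nu|$ and children $\nu0,\nu1$, and $\mathcal U_\nu$ is the intersection of its box with $\mathcal U$. Then

$$\mathcal U_\nu=\mathcal U_{\nu0}\cup\mathcal U_{\nu1},\qquad \operatorname{diam}_{\mathsf F}\mathcal U_\nu\le4\sqrt{dr}\,q^{3|\nu|}.\tag{4}$$

Fix a point $c_\nu\in\mathcal U_\nu$ for each internal node, with $c_{\rm root}=0$. The path from the root to a leaf $u$ is $u_0,\dots,u_L$. We write $\operatorname{clip}$ for projection onto $[0,1]$.

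---

**Algorithm 1** Soft Bisection Metric Learning

**Input:** Sample $\mathcal S$, parameters $m$ and $b$.

1. Let $\mathcal S_0$ be the first $\lceil N/2\rceil$ examples. Put $F(U)=\mathcal L_{\mathcal S_0}(UU^\top)-\mathcal L_{\mathcal S_0}(0)$ and $F_\nu=\min_{\mathcal U_\nu}F$. For a leaf $u$, let $c_u$ be the lexicographically first minimizer on $\mathcal U_u$.
2. From the remaining examples, assign by position $n_j$ pairs to each level $j$ and each coordinate $i\le d$, using no example twice. Let $N\xi_j$ be the sum of $(x-x')_i$ over all $i$ and all pairs assigned to $(j,i)$.
3. For $|\nu|=j-1$, set $g_{\nu0}=-g_{\nu1}=F_{\nu0}-F_{\nu1}+\xi_j$. Give each non-root node the weight $a_\nu=\operatorname{clip}\big(\frac12-\frac{g_\nu}{2\delta_{|\nu|}}\big)$.
4. Define the *slack* of $\nu$ as the maximum of $(g_{\nu'}-\delta_{|\nu'|})_+$ over the non-root nodes $\nu'$ on the path to $\nu$, including $\nu$. The root has slack zero.
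5. Let $t_j$ be the $(m+1)$-th smallest slack on level $j$, counted with multiplicity, or $\infty$ if $2^j\le m$. Set $s_j=\min\{1,t_j/\delta_j\}$.
6. For each leaf $u$, set $w_u=\prod_{j=1}^La_{u_j}$ and $W_u=\sum_{j=1}^Ls_j(c_{u_j}-c_{u_{j-1}})$.

**Output:** $M_{\mathcal S}=\sum_uw_uW_uW_u^\top$.

---

Step 2 is possible because $\sum_j2dn_j\le N/4$.

**Theorem 5.** *There are constants $C_d$ and $N_d$, depending only on $d$, with the following property. For every admissible loss, $N\ge N_d$, $m\in\{1,2\}$ and $b\in[N^{-1/2},1]$, Algorithm 1 has rank $mr$, is $C_db$-stable, and satisfies*

$$\sup_{\mathcal D}\Delta_{\mathcal D}\le C_d\left(N^{-1/2}+(b\sqrt N)^{-m}\right).$$

**Computational Complexity.** Problem (1)–(2) is convex. Algorithm 1 solves nonconvex subproblems at roughly $b^{-dr}$ leaves. Its purpose is to establish the optimal rate, and we do not claim that it is efficient.

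## 5 Related Work

Uniform stability was introduced in [4], adapted to metric learning in [14], and applied to multitask problems in [18, 19]. The bounds of [5, 12, 16] improve the generalization guarantee implied by a given $\beta$. They do not address which values of $\beta$ an accurate algorithm can have. Metric learning without a stability constraint is analyzed in [6], and low-dimensional metrics in [13].

The closest negative result is due to Xu, Caramanis and Mannor [20]. They show that algorithms which identify redundant features, such as the lasso, are not uniformly stable. This limitation is one motivation for the robustness approach to metric learning [1]. Their hypothesis concerns the treatment of duplicated features. Ours is only a bound on the output rank, which by Theorem 4 is compatible with stability, and we quantify the resulting loss of accuracy.

Chakraborty, Luo and Barber [7] study minimax risk under a stability constraint for mean estimation, including sparse means, and for regression. Their estimators may be randomized and need not return a sparse or low-rank output. We use their coupling form of the two-point method for the term $1/(\beta N)$. That argument does not use the rank, so it cannot give the larger terms in Theorem 3. A related tradeoff between stability and optimization error appears in [9].

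Our proofs adapt several known ideas. Topological arguments have been used to limit replicability [8, 10]. Theorem 2 uses an isoperimetric inequality of Bobkov and Götze [3]. Penalty (2) is a matrix version of the elastic net [21]. Its rank bound follows the usual count of active lasso coordinates [2], and its stability proof follows [4, 18]. Algorithm 1 combines a chaining hierarchy with the perturbation of near ties, as in [15].

## 6 Conclusions

We have determined, in fixed dimension, the tradeoff between rank, uniform stability and excess risk for deterministic metric learning with convex Lipschitz pair losses. Its exponents change at $k=2r$ and at $k=d$, and nowhere else. For $k<d$ and $N^{-1}\ll\beta\ll N^{-1/2}$, the optimal excess risk converges to $r/(2(k+1))$.

We do not know the optimal dependence on $d$ and $k$ for larger $\beta$, or whether an efficient algorithm attains the rates of Theorem 5. Randomized algorithms and triplet losses are outside our results.

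# Supplementary Materials

For every admissible loss, $\beta$-stability follows from

$$\|M_{\mathcal S}-M_{\mathcal S'}\|\le\beta\quad\text{whenever $\mathcal S,\mathcal S'$ differ in one position.}\tag{5}$$

For the contrastive hinge loss and for the linear loss $1-d_M^2$, the converse also holds. To see this, take equal labels and let $x-x'$ range over the unit ball. We identify $\mathbb R^K$ with the first $K$ coordinates of $\mathbb R^d$.

## A Proof of Theorem 1

**Lemma 1.** *Suppose an algorithm of rank $k$ satisfies (5). Let $k<K\le d$, $p\in(0,1]$, $\rho\in(0,\frac12]$ and $\zeta>0$. There is a symmetric distribution $Q$ on the unit sphere of $\mathbb R^K$ with the following property. Let each example be $(0,0)$ with probability $1-p$, and $(\rho v,1)$ with $v\sim Q$ otherwise. Then, for $v\sim Q$ independent of $\mathcal S$,*

$$\mathbb E\,v^\top M_{\mathcal S}v\le\beta\sqrt{\frac{pNK}{K-k}}+\zeta.$$

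*Proof.* Any two samples differ in at most $N$ positions, so by (5) all outputs have norm at most some finite $\Lambda>0$. Let $\mathcal V$ be a finite $\frac\zeta{2\Lambda}$-net of the unit sphere of $\mathbb R^K$. For $\omega$ in the probability simplex over $\mathcal V$, let $Q_\omega$ draw $v$ with probability $\omega_v$ and multiply it by a random sign.

Let $B_{\mathcal S}$ be the leading $K\times K$ block of $M_{\mathcal S}$, and let $\bar B(\omega)$ be its expectation when $Q=Q_\omega$. The functions $h_v(\omega)=v^\top\bar B(\omega)v$ are polynomials in $\omega$. Let $\Pi$ be Euclidean projection onto the simplex. By Brouwer's theorem, the map $\omega\mapsto\Pi(\omega-h(\omega))$ has a fixed point. At this point $\langle h(\omega),\omega'-\omega\rangle\ge0$ for every $\omega'$ in the simplex. Taking $Q=Q_\omega$ gives

$$\mathbb E\,v^\top M_{\mathcal S}v=\sum_v\omega_vh_v(\omega)=\min_{v\in\mathcal V}h_v(\omega)\le\lambda_{\min}(\bar B)+\zeta.$$

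Each $B_{\mathcal S}$ has at least $K-k$ orthonormal null vectors. Each such vector $e$ satisfies $e^\top(\bar B-B_{\mathcal S})e\ge\lambda_{\min}(\bar B)\ge0$. Let $\mathcal S^i$ be $\mathcal S$ with its $i$-th example resampled. It differs from $\mathcal S$ with probability at most $2p$. Applying the Efron–Stein inequality to each entry, and using $\|B\|_{\mathsf F}^2\le K\|B\|^2$, we obtain

$$(K-k)\lambda_{\min}(\bar B)^2\le\mathbb E\|B_{\mathcal S}-\bar B\|_{\mathsf F}^2\le\frac12\sum_{i=1}^N\mathbb E\|B_{\mathcal S}-B_{\mathcal S^i}\|_{\mathsf F}^2\le pNK\beta^2.\qquad\square$$

To prove the theorem, apply Lemma 1 with $\rho=1/\sqrt8$ and

$$p=\frac14\min\left\{1,\frac{r^2(K-k)}{4K^3\beta^2N}\right\}.$$

Then $\gamma:=\mathbb E\,v^\top M_{\mathcal S}v\le\frac r{4K}+\zeta$. For independent $v,v'\sim Q$, the risk is

$$\mathcal L_{\mathcal D}(M)=\frac{p(1-p)}4\,\mathbb E(1-v^\top Mv)_++\frac{p^2}8\,\mathbb E\,(v-v')^\top M(v-v').$$

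Hence $\mathbb E\,\mathcal L_{\mathcal D}(M_{\mathcal S})\ge\frac{p(1-p)}4(1-\gamma)$.

Let $P\in\mathcal C_r$ project onto the top $r$ eigenvectors of $\mathbb E\,vv^\top$. This $K\times K$ matrix has trace one, so $\alpha:=\mathbb E\,v^\top Pv\ge r/K$. Also $\mathcal L_{\mathcal D}(P)=\frac{p(1-p)}4(1-\alpha)+\frac{p^2}4\alpha$. Since $p\le\frac14$,

$$\Delta_{\mathcal D}\ge\frac p4\big((1-2p)\alpha-\gamma\big)\ge\frac p4\left(\frac r{4K}-\zeta\right).$$

Letting $\zeta\to0$ completes the proof. $\square$

## B A Lower Bound for Every Rank

In this section and the next, the loss is the contrastive hinge loss. Let $v$ be a symmetric random vector with $\|v\|^2\le2$. Let an example be $(0,0)$ with probability $\frac23$ and $(v/\sqrt8,1)$ otherwise. The identity $s+2(1-s)_+=1+|s-1|$ gives

$$\mathcal L_{\mathcal D}(M)=\frac1{36}\Big(1+\mathbb E\,|v^\top Mv-1|\Big).\tag{6}$$

**Lemma 2.** *Every $\beta$-stable algorithm, of any rank, satisfies $\sup_{\mathcal D}\Delta_{\mathcal D}\ge c\min\{1,N^{-1/2}+(\beta N)^{-1}\}$ for an absolute constant $c>0$.*

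*Proof.* Let $v=\pm e_1$ with total probability $\theta$, and $v=\pm\sqrt2e_1$ otherwise. Put $u=M_{11}$. The expectation in (6) is $\theta|u-1|+(1-\theta)|2u-1|$. It does not increase when $u$ is replaced by its projection $\bar u$ onto $[\frac12,1]$, and its slope on this interval is $2-3\theta$.

Take $\theta_\pm=\frac23\pm h$ with $0<h\le\frac16$. Comparison with $e_1e_1^\top$ and $\frac12e_1e_1^\top$, both in $\mathcal C_r$, gives

$$\Delta_++\Delta_-\ge\frac h{12}\left(\frac12-(\mathbb E_+\bar u-\mathbb E_-\bar u)\right).$$

The two samples can be coupled to differ in $2hN/3$ positions on average. By (5), $\mathbb E_+\bar u-\mathbb E_-\bar u\le h\beta N$.

The Kullback–Leibler divergence per example is at most $\frac13(2h)^2/(\theta_-(1-\theta_-))\le6h^2$. Pinsker's inequality therefore also gives $\mathbb E_+\bar u-\mathbb E_-\bar u\le h\sqrt N$. The choice $h=\frac16\min\{1,\max\{N^{-1/2},(\beta N)^{-1}\}\}$ yields $\Delta_++\Delta_-\ge h/36$. $\square$

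## C Proof of Theorem 2

We use the following form of the inequality of [3], and include its short proof. Here $\operatorname{Var}_i$ is the variance over the $i$-th variable with the others fixed.

**Lemma 3.** *Let $f$ be a $[0,1]$-valued function of $N$ independent variables, and let $\phi(t)=t(1-t)$. Then*

$$\phi(\mathbb Ef)\le\mathbb E\sqrt{\phi(f)^2+\tfrac12\textstyle\sum_i\operatorname{Var}_if}.$$

*Proof.* For $N=1$, we have $\phi(\mathbb Ef)=\mathbb E\phi(f)+\operatorname{Var}f\le\frac14$. Squaring gives $\phi(\mathbb Ef)^2\le(\mathbb E\phi(f))^2+\frac12\operatorname{Var}f$, and Jensen's inequality proves the claim.

For larger $N$, apply the induction hypothesis to $g=\mathbb E_Nf$, the expectation over the last variable. We have

$$\phi(g)\le\mathbb E_N\sqrt{\phi(f)^2+\tfrac12\operatorname{Var}_Nf},\qquad \sqrt{\operatorname{Var}_ig}\le\mathbb E_N\sqrt{\operatorname{Var}_if}\quad(i<N),$$

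by the case $N=1$ and by Minkowski's inequality. Jensen's inequality for the Euclidean norm completes the induction. $\square$

If $\beta>\frac18$, Theorem 2 follows from Lemma 2. Assume from now on that $\beta\le\frac18$.

**The distributions.** Since $2\le k+1\le2r$, we can partition $\{1,\dots,k+1\}$ into nonempty sets $A_1,A_2$ of size at most $r$. Let $P_1,P_2\in\mathcal C_r$ be the corresponding coordinate projections. Let $v_1,v_2$ be independent and uniform on the unit spheres of their ranges. For $\theta\in[0,1]$, use (6) with $v$ equal to $v_1+v_2$, $v_1$ or $v_2$, with probabilities $\frac12$, $\frac\theta2$ and $\frac{1-\theta}2$. Define

$$u(M)=\mathbb E\,v_1^\top Mv_1,\quad w(M)=\mathbb E\,v_2^\top Mv_2,\quad \pi(M)=\mathbb E\,|(v_1+v_2)^\top M(v_1+v_2)-1|.$$

Then $\pi\ge|u+w-1|$. By Jensen's inequality and comparison with $P_1$ and $P_2$, the excess risk of $M$ is at least $e_\theta(M)/72$, where

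$$e_\theta=\pi+\theta|1-u|+(1-\theta)|1-w|-\min\{\theta,1-\theta\}.$$

Using $|1-u|+|1-w|\ge1-\pi$ and $u\le\pi+|1-w|$, we obtain

$$e_\theta\ge\pi/2,\qquad e_0\ge u,\qquad e_1\ge|1-u|.\tag{7}$$

**Intermediate outputs are costly.** On symmetric $(k+1)\times(k+1)$ matrices, consider the seminorm

$$\|X\|_\circ=\mathbb E\,|(v_1+v_2)^\top X(v_1+v_2)|+|\mathbb E\,v_1^\top Xv_1|.$$

If it vanishes, then $(v_1+v_2)^\top X(v_1+v_2)=0$ for all $v_1,v_2$ on the two spheres. Changing the sign of $v_2$ shows that the off-diagonal block of $X$ is zero. Thus $v_1^\top Xv_1=-v_2^\top Xv_2$ is constant, and the second term forces this constant to be zero. So $\|\cdot\|_\circ$ is a norm. There are finitely many partitions, so $\|X\|_\circ\ge4\kappa\|X\|$ for some $\kappa>0$ depending only on $k$.

Suppose that $\operatorname{rank}M\le k$ and $u=u(M)\in[\frac14,\frac34]$. Let $B$ be the leading $(k+1)\times(k+1)$ block of $M$, and put $X=B-uP_1-(1-u)P_2$. Since $B$ is singular, $\|X\|\ge\frac14$. Therefore

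$$\pi(M)=\|X\|_\circ\ge\kappa.\tag{8}$$

**Intermediate outputs are likely.** Let $\Delta^*=\sup_\theta\Delta_{\mathcal D_\theta}$. We may assume $\Delta^*<1/288$. Set $f(\mathcal S)=\operatorname{clip}(4u(M_{\mathcal S})-\frac32)$. Then $f\le2u$ and $1-f\le2|1-u|$. By (7), $\mathbb E_0f\le144\Delta^*<\frac12$, and likewise $\mathbb E_1f>\frac12$. As $\mathbb E_\theta f$ is a polynomial in $\theta$, it equals $\frac12$ for some $\theta$.

Let $E$ be the event $u(M_{\mathcal S})\in[\frac14,\frac34]$. Replacing one example changes $u$ by at most $\beta\le\frac18$. Outside $E$, therefore, $\phi(f)$ and all $\operatorname{Var}_if$ vanish. Everywhere, $\operatorname{Var}_if\le4\beta^2$. Lemma 3 gives

$$\frac14\le\mathbb P_\theta(E)\sqrt{\frac1{16}+2N\beta^2}.$$

Combining this with (7) and (8),

$$\Delta^*\ge\frac\kappa{144}\,\mathbb P_\theta(E)\ge\frac\kappa{144\sqrt{1+32N\beta^2}}.\qquad\square$$

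## D Proof of Theorem 4

The objective is strongly convex, so it has a unique minimizer.

(a) Every subgradient $G$ of $\mathcal L_{\mathcal S_t}$ is an average of matrices $g_{ij}(x_i-x_j)(x_i-x_j)^\top$ with $|g_{ij}|\le1$. Its nuclear norm is thus at most

$$\frac1{n(n-1)}\sum_{i\ne j}\|x_i-x_j\|^2\le\frac2{n-1}\sum_i\|x_i\|^2\le\frac n{2(n-1)}.$$

For $t\ge1$, optimality over the semidefinite cone gives a subgradient with $(G+2\lambda H_t+\mu I)H_t=0$. Every unit eigenvector $e$ of $H_t$ with a positive eigenvalue then has $-e^\top Ge>\mu$. Summing over an orthonormal set of such eigenvectors proves the claim. For $t=0$, use $\lambda_0$ and an average of subgradients over the tasks.

(b) Replace one example of task $t$, and let $\Gamma_s$ be the resulting change in $H_s$. Put $\Omega=\lambda_0\|\Gamma_0\|_{\mathsf F}^2+\frac\lambda T\sum_{s\ge1}\|\Gamma_s\|_{\mathsf F}^2$. Each of the two objectives increases by at least $\Omega$ when its minimizer is replaced by that of the other. Only a fraction $2/n$ of the pairs of task $t$ changes, so adding these two inequalities gives

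$$2\Omega\le\frac4{nT}\|\Gamma_0+\Gamma_t\|_{\mathsf F}.$$

By Cauchy–Schwarz, $\|\Gamma_0+\Gamma_t\|_{\mathsf F}^2\le(\frac1{\lambda_0}+\frac T\lambda)\Omega$. Hence $\|\Gamma_0+\Gamma_t\|_{\mathsf F}\le\beta$.

(c) Resampling both members of a training pair and applying (b) twice gives $\mathbb E\,\mathcal L_{\mathcal D_t}(M_t)\le\mathbb E\,\mathcal L_{\mathcal S_t}(M_t)+2\beta$. Since $\mathcal R\ge0$, the average training loss is at most the objective at $(H_0',\dots,H_T')$. Taking expectations proves the claim.

Finally, (3) follows because $\operatorname{tr}M\le r$ and $\|M\|_{\mathsf F}^2\le r$ on $\mathcal C_r$. $\square$

## E Proof of Theorem 5

Here $\lesssim$ hides factors depending only on $d$. The choice of $L$ gives $q^{3j}\ge q^3b$ for $j\le L$. It follows that $N\delta_j\ge q^3\ge\frac12$ and $Nq^{2j}\ge q^2N^{2/3}$. For $N\ge N_d$, we therefore have $n_j\asymp Nq^{2j}$. Also $a_{\nu0}+a_{\nu1}=1$, so the leaf weights sum to one.

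**Rank.** A node of zero slack has a child of zero slack, since one child has $g\le0$. The number of such nodes is thus nondecreasing with the level. Let $J\ge0$ be the last level on which this number is at most $m$. For $j>J$, we have $t_j=s_j=0$, so $W_u$ depends only on $u_J$. If $w_u>0$, then $u_J$ has zero slack. The output is therefore a combination of at most $m$ matrices of rank at most $r$.

**Stability.** By (4), $\|c_{u_j}-c_{u_{j-1}}\|_{\mathsf F}\lesssim q^{3j}$. Hence $\|W_u\|_{\mathsf F}\lesssim1$, and

$$\|W_uW_u^\top-W_{u'}W_{u'}^\top\|_{\mathsf F}\lesssim q^{3j}\quad\text{if }u_{j-1}=u'_{j-1}.\tag{9}$$

Each pair contributes a term in $[-1,1]$ to the average defining $F(U)$. Replacing one example thus changes each $F_\nu$ by at most $8/N$, or one $\xi_j$ by at most $1/N$. Every $g_\nu$, every slack and every finite $t_j$ changes by at most $16/N$. Consequently, $s_j$ and the weights $a_\nu$ on level $j$ change by at most $16bq^{-2j}$.

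Each leaf point $c_u$ stays in $\mathcal U_u$, so it moves by $\lesssim q^{3L}\le b$. Each $W_u$ therefore moves by

$$\lesssim b+\sum_jbq^{-2j}q^{3j}\lesssim b.$$

With the weights held fixed, the output moves by $\lesssim b$.

Now update the weights $a_\nu$ one level at a time. The weights of two siblings sum to one at every stage. The update on level $j$ transfers a total mass of at most $16bq^{-2j}$ between sibling subtrees. By (9), it moves the output by $\lesssim bq^j$. Summing over $j$ proves (5) with $\beta\lesssim b$.

**Risk without contraction.** Let $\mathcal G$ be the event that all $s_j$ equal one. On $\mathcal G$, we have $W_u=c_u$. If $w_u>0$, then $g_{u_j}<\delta_j$ for every $j$. Since $F_\nu=\min\{F_{\nu0},F_{\nu1}\}$, this gives $F_{u_j}\le F_{u_{j-1}}+\delta_j+|\xi_j|$. Put

$$Z=\sup_{U\in\mathcal U}\big|F(U)-\mathcal L_{\mathcal D}(UU^\top)+\mathcal L_{\mathcal D}(0)\big|.$$

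By convexity of $\mathcal L_{\mathcal D}$, on $\mathcal G$ we have

$$\mathcal L_{\mathcal D}(M_{\mathcal S})-\min_{\mathcal C_r}\mathcal L_{\mathcal D}\le2Z+\sum_j(\delta_j+|\xi_j|).\tag{10}$$

The statistic $F$ is an average, over permutations of $\mathcal S_0$, of means over $n'=\lfloor|\mathcal S_0|/2\rfloor$ disjoint pairs. Jensen's inequality, symmetrization and contraction give

$$\mathbb EZ\le\frac{4\sqrt r}{n'}\,\mathbb E\Big\|\sum_{i=1}^{n'}\epsilon_i(x_i-x_i')(x_i-x_i')^\top\Big\|_{\mathsf F}\le4\sqrt{r/n'},$$

where the $\epsilon_i$ are independent random signs. Moreover, $\sum_j\delta_j\lesssim1/(bN)\le N^{-1/2}$.

Let $V=\mathbb E\|x-x'\|^2\le1$. The variable $N\xi_j$ is a sum of independent centered variables bounded by one, with total variance $n_jV$. Thus $\mathbb E|\xi_j|\lesssim q^j/\sqrt N$, and the right side of (10) has expectation $\lesssim N^{-1/2}$.

**Probability of contraction.** If $V=0$, all metrics have the same risk, so assume $V>0$. Call a node *open* if $g_{\nu'}<2\delta_{|\nu'|}$ for every non-root node $\nu'$ on its path, including itself. If $s_j<1$, then $m+1$ nodes on level $j$ have slack below $\delta_j$. They are all open, because $\delta_j\le\delta_i$ for $i\le j$.

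An open node $\nu$ on level $j-1$ has at least one open child. It has two exactly when $|g_{\nu0}|<2\delta_j$, in which case we say that it *splits*. The open nodes on level $j-1$ are determined by $\mathcal S_0,\xi_1,\dots,\xi_{j-1}$, and $\xi_j$ is independent of these. Conditionally on them, a given node splits only if $N\xi_j$ falls in a fixed interval of length $4N\delta_j$.

We use the Berry–Esseen theorem [11, Ch. XVI]. For independent centered summands bounded by one, with total variance $\sigma^2$, it states that the distribution function of the sum is uniformly within $C/\sigma$ of that of $\mathcal N(0,\sigma^2)$. The conditional probability that a given node splits is thus at most

$$p_j:=C'\,\frac{N\delta_j+1}{\sqrt{n_jV}}\lesssim\frac{q^j}{b\sqrt{NV}}.$$

Before the first split, each level has one open node. Two open nodes therefore appear on some level with probability at most $\sum_jp_j$. Three require a first split at some step $j$ and a next split at a step $j'>j$, when exactly two nodes are available. This has probability at most $\sum_{j<j'}2p_jp_{j'}\le(\sum_jp_j)^2$. For $m\in\{1,2\}$, we conclude that

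$$\mathbb P(\mathcal G^c)\lesssim(b\sqrt{NV})^{-m}.$$

**Cost of contraction.** For every $M\in\mathcal C_r$, admissibility gives $\mathcal L_{\mathcal D}(M_{\mathcal S})-\mathcal L_{\mathcal D}(M)\le V\|M_{\mathcal S}-M\|\lesssim V$. The event $\mathcal G^c$ therefore contributes

$$\lesssim V^{1-m/2}(b\sqrt N)^{-m}\le(b\sqrt N)^{-m}$$

to the excess risk, since $m\le2$ and $V\le1$. Together with (10), this proves the theorem. $\square$

## F Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Lemma 2 gives the term $N^{-1/2}$ in all cases, and the whole lower bound for $k=d$. Theorem 1 with $K=k+1$ gives the remaining term for $2r\le k<d$. Theorem 2 gives it for $k<\min\{2r,d\}$. All three use the contrastive hinge loss.

For the upper bounds, note that the constant output $0$ is stable and has excess risk at most one. For $k=d$, combine this with (3), taking $\mu=0$ and replacing $\beta$ by $\min\{\beta,N^{-1/2}\}$.

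For $k<d$, take $b=\min\{1,\beta/C_d\}$, with $m=1$ if $k<2r$ and $m=2$ otherwise. If $N\ge N_d$ and $b\ge N^{-1/2}$, apply Theorem 5. Otherwise the claimed rate is bounded below by a constant depending only on $d$, and the output $0$ suffices. $\square$

**Corollary 1.** Take $\mu=\frac N{2(N-1)(k+1)}$ in (3). By Theorem 4(a), the output has rank at most $k$, so

$$\mathcal E_N(\beta,k)\le\frac{rN}{2(N-1)(k+1)}+\frac{2r}{\beta N}+2\beta.$$

For the lower bound, use the admissible loss $1-d_M^2$. Apply Lemma 1 with $K=k+1$, $p=1$ and $\rho=\frac12$. Since $Q$ is symmetric, $\mathcal L_{\mathcal D}(M)=1-\frac12\mathbb E\,v^\top Mv$. Comparing with the projection onto the top $r$ eigenvectors of $\mathbb E\,vv^\top$ and letting $\zeta\to0$ gives

$$\mathcal E_N(\beta,k)\ge\frac r{2(k+1)}-\frac\beta2\sqrt{N(k+1)}.$$

Neither bound depends on $d$, and both converge to $r/(2(k+1))$ when $\beta=\beta_N$. $\square$
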